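# Digit-dependent minimax rates in errors-in-variables regression with autoregressive covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the difficulty of estimating a regression function at a point $x_0$ depends on $x_0$ when the covariate is a time series observed with normal measurement error. The covariate is a first-order autoregression with known coefficient $\rho$ and known innovation density. This density belongs to a class of compactly supported, piecewise analytic densities that contains the uniform, triangular, integer beta and truncated normal ones. Let $K$ be the set of sums $\sum_j\rho^jd_j$ whose digits $d_j$ are break points of the density. We consider Hölder smoothness $s$ and a class of responses that allows binary data and long-memory errors. At points outside $K$ with positive design density, the minimax risk is of order $(\log\log n/\log n)^s$, as for independent covariates. On $K$ it is $\exp\{-\Theta(\sqrt{\log n})\}$, and we determine it up to a power of $\log n$ by a formula in the digits of $x_0$. The set $K$ may be a Cantor set. When it is an interval, the rate can still vary with the frequency of ones in a binary expansion of the point. Our estimators do not use the measurement error distribution, and the upper bounds hold for every such distribution.

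*Key words:* errors-in-variables, deconvolution, supersmooth case, linear processes, pointwise minimax risk, self-similar sets

## 1. Introduction

Suppose that we want the regression function $m$ of $Y_i$ on $X_i$, but see only $Y_i$ and $W_i=X_i+U_i$. For independent data and normal $U_i$, Fan and Truong (1993) showed that the optimal rate for $m(x_0)$ is a power of $\log n$. Fan and Masry (1992) extended the asymptotics of the deconvolution kernel estimator to mixing processes. Linear processes with short or long memory were treated by Kulik (2008) for densities and by Honda (2010) for regression. In this literature $x_0$ is a fixed point with positive design density, and its position matters essentially through constants.

We ask whether the *optimal rate* depends on $x_0$ when the covariate is a linear process. It does, already for the autoregression $X_i=\rho X_{i-1}+\xi_i$. Take a known law for the covariate process, normal measurement errors, Hölder smoothness $s$, and the class of responses defined in section 2. Write $R_n(x_0)$ for the minimax absolute error. Here are two instances of our results.

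First let $\xi_i$ be uniform on $[-1,1]$ and $0<|\rho|<1/2$. The design density is infinitely differentiable, and positive inside its support. Up to a power of $\log n$, however,
$$R_n(x_0)\approx\exp\{-s\sqrt{\log(1/|\rho|)\log n}\}$$
on the Cantor set $\{\sum_j\pm\rho^j\}$, while $R_n(x_0)\asymp(\log\log n/\log n)^s$ at all other points of the support.

Next let $\xi_i$ have density $(1+x)/2$ on $[-1,1]$ and let $\rho=1/2$. If the binary expansion of $(x_0+2)/4$ has a limiting frequency $\varpi\in(0,1)$ of ones, then
$$R_n(x_0)=\exp\Big\{-(s+o(1))\sqrt{\frac{\log2\,\log n}{2-\varpi}}\Big\}.$$
So every subinterval of the support contains a continuum of different minimax rates.

Location-dependent rates are known to arise from zeros of the design density (Gaïffas, 2005), from singular points of an operator (Pensky, 2013), and from the special role of the origin under multiplicative errors (Belomestny and Goldenshluger, 2020). Those effects occur at isolated points. Arithmetic enters the global rates of boxcar deconvolution through the width of the box (Johnstone and Raimondo, 2004). Multifractality appears in Gloter and Hoffmann (2010) as a property of the unknown function. In our problem the smoothness class is homogeneous and the noise is translation invariant. We know of no earlier minimax rate that is governed by the digits of the estimation point.

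Two of our tools have clear antecedents. Lagged measurements are classical instruments; see Griliches and Hausman (1986) and, for nonparametric panel models, Wilhelm (2012). Meister (2007) showed that a compactly supported density can be deconvolved from low frequencies alone, at a power of $\log\log n/\log n$. Gassiat et al. (2022) obtained such rates with unknown noise for signals with dependent components. Our result for independent covariates is the regression analogue of Meister's and serves only as a benchmark. The new steps are a Stein-type identity iterated along the digits of $x_0$, and lower bounds for the whole dependent sample that match it at every point.

Section 2 introduces the model and the estimators. Sections 3 and 4 treat the points inside and outside the self-similar set $K$. The propositions stated in sections 2–4 are proved in section 5, with the help of lemmas collected in section 6.

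The letters $C$ and $c$ denote positive constants that may change between occurrences. They never depend on $n$, and in the results on $K$ they depend neither on $x_0$ nor on the number $k$ of lags. We write $\|g\|$ for the supremum norm of a function, and $\|G\|_1$ for the sum of the absolute coefficients of a polynomial.

## 2. Data generating process and estimators

We observe $(Y_i,W_i)$, $i=1,\dots,n$, where
$$X_i=\sum_{j=0}^\infty\rho^j\xi_{i-j},\qquad W_i=X_i+U_i,\qquad Y_i=m(X_i)+\varepsilon_i .$$
Here $0<|\rho|<1$, the $\xi_i$ are i.i.d. with density $f$, and the $U_i$ are i.i.d. and independent of $\{(X_i,Y_i)\}$. Both $\rho$ and $f$ are known. Put
$$\lambda=\log(1/|\rho|),\qquad A=1/(1-|\rho|),\qquad q=\lceil\log n\rceil .$$

**Assumption X**

(i) The density $f$ vanishes outside $[-1,1]$. There is a finite set $D\subset[-1,1]$ such that, on each component of $\mathbb R\setminus D$, $f$ coincides with an entire function of finite order. The two functions meeting at any $d\in D$ are different. Let $\kappa(d)$ be the smallest $l\ge1$ for which $f^{(l-1)}$ jumps at $d$.

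(ii) For each $d\in D$ there are real polynomials $a_{d,l}$ such that, for all smooth $g$,
$$g(d)=\sum_{l=0}^{\kappa(d)}\mathrm E\{a_{d,l}(\xi_0)g^{(l)}(\xi_0)\}.\tag{1}$$

For the uniform density, (1) reads $g(\pm1)=\mathrm E\{g(\xi_0)+(\xi_0\pm1)g'(\xi_0)\}$. The following densities also satisfy the assumption.

- *Splines of degree $\kappa-1$ with simple knots*, including step densities and the triangular density. Here $f^{(\kappa)}$ is a combination of point masses. Compute $\mathrm E(vg)^{(\kappa)}(\xi_0)$ for a polynomial $v$ that vanishes at all knots except $d$.
- *Beta densities* $f\propto(1+x)^{a-1}(1-x)^{b-1}$ with positive integers $a,b$. Here $\kappa(-1)=a$ and $\kappa(1)=b$. For $d=1$, expand $(1+x)^{a+b-1}g(x)$ about $-1$ with integral remainder of order $b$. The case $d=-1$ is symmetric.
- *The standard normal density truncated to $[-1,1]$.* Compute $\mathrm E\{(vg)'(\xi_0)-\xi_0(vg)(\xi_0)\}$ with $v(x)=x\pm1$.

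We have $|X_i|\le A$. Since $f$ has bounded variation, the characteristic function $\phi_X$ of $X_i$ decays faster than any power. The design density $f_X$ is therefore infinitely differentiable.

Fix $s>0$, $L\ge1$ and $0<\gamma\le1$, and let $p$ be the largest integer below $s$.

**Assumption M**

$\|m^{(j)}\|\le L$ for $j\le p$, and $|m^{(p)}(x)-m^{(p)}(x')|\le L|x-x'|^{s-p}$ for all $x,x'$.

**Assumption Y**

Given the whole process $X$, the $\varepsilon_i$ have mean zero and variance at most $L^2$. For $i\ne j$,
$$\mathrm E(\varepsilon_i\varepsilon_j\mid X)=\sigma(X_i)\sigma(X_j)r_\eta(|i-j|),$$
where $\|\sigma\|\le L$, $|r_\eta|\le1$, and $\sum_{j=1}^t|r_\eta(j)|\le Lt^{1-\gamma}$ for all $t\ge1$.

For suitable $L$ and $\gamma$, this covers the errors $\sigma(X_i)\eta_i$ of Honda (2010), with bounded $\sigma$ and a short- or long-memory linear process $\eta_i$. It also covers binary regression.

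Let $U_i\sim N(0,\tau^2)$ with known $\tau>0$, and define
$$R_n(x_0)=\inf_{\hat m}\sup\mathrm E|\hat m-m(x_0)|.$$
The supremum runs over all laws of the responses that satisfy Assumptions M and Y. Let $R_n^{\rm iid}(x_0)$ be the same risk when the $X_i$ are instead i.i.d. with the known density $f_X$.

Our estimators are indexed by real polynomials $G(u_0,\dots,u_k)$. The target of the estimator with index $G$ is $\theta_G(m)$, where
$$\theta_G(g)=\mathrm E\{g(X_0)G(X_0,X_{-1},\dots,X_{-k})\}.$$
To avoid any condition on $U_i$, we replace each variable by a sum of low-frequency sines. With $\epsilon=q^{-3}$, put
$$T(u)=\frac2\epsilon\sum_{l=1}^qw_l\sin(l\epsilon u),\qquad w_l=\frac{(-1)^{l+1}(q!)^2}{l\,(q-l)!\,(q+l)!},$$
and expand $G(T(u_0),\dots,T(u_k))=\sum_tc_t\exp(\mathrm i\sum_jt_ju_j)$. Let $\hat\phi(t)$ be the point of the disc $|z-1|\le1/2$ nearest to $n^{-1}\sum_ie^{\mathrm itW_i}/\phi_X(t)$. Define
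$$\hat m_G=\mathrm{Re}\,\frac1{n-k}\sum_{i=k+1}^nY_i\sum_tc_t\prod_{j=0}^k\frac{e^{\mathrm it_jW_{i-j}}}{\hat\phi(t_j)}.\tag{2}$$

**Proposition 1.** *Suppose that Assumptions X, M and Y hold, and let $U_i$ have any distribution. Let $G$ have total degree at most $M$, with $k,M\le q$ and $\|G\|_1\le n$. Suppose that $|\theta_G(g)|\le C\|g\|$ for all bounded $g$. Then, for $n$ above a threshold that depends on the law of $U_i$,*
$$\mathrm E|\hat m_G-\theta_G(m)|\le C\big\{\|G\|_14^k(2q^4)^Mn^{-1/2}+n^{-\gamma/2}\big\}.$$
*For $k=0$ this also holds when the covariates are i.i.d. with density $f_X$.*

## 3. Points of the self-similar set

Define the compact set
$$K=\Big\{\sum_{j=0}^\infty\rho^jd_j:\ d_j\in D\Big\}.$$
For a word $\mathbf d=(d_0,\dots,d_{k-1})\in D^k$, put
$$z_{\mathbf d}=\sum_{j<k}\rho^jd_j,\qquad\Lambda(\mathbf d)=\sum_{j<k}(k-j)\kappa(d_j).$$
Call $\mathbf d$ *admissible* for $x_0$ if $|x_0-z_{\mathbf d}|\le(A+1)|\rho|^k$. A point $x_0\in K$ has admissible words of every length. Set
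$$\Lambda_k=\min\{\Lambda(\mathbf d):\mathbf d\in D^k\text{ admissible for }x_0\},\qquad k_n(x_0)=\max\{k:2\lambda\Lambda_k\le\log n\}.$$
Deleting the last digit preserves admissibility, because $(A+1)|\rho|+1\le A+1$. It follows that
$$\Lambda_{k+1}\ge\Lambda_k+k,\qquad k^2/2\le\Lambda_k\le Ck^2,\qquad k_n(x_0)\asymp\sqrt{\log n}.\tag{3}$$

**Theorem 1.** *Suppose that Assumption X holds. For all large $n$ and all $x_0\in K$,*
$$(\log n)^{-C}|\rho|^{sk_n(x_0)}\le R_n(x_0)\le(\log n)^C|\rho|^{sk_n(x_0)}.$$
*The upper bound is attained by an estimator of the form (2). For that estimator it holds under every law of $U_i$, once $n$ exceeds a threshold depending on the law.*

**Corollary 1.** *Let $f$ be uniform on $[-1,1]$. For every $x_0\in K$,*
$$\log R_n(x_0)=-s\sqrt{\lambda\log n}+O(\log\log n).$$

In this case $K$ is the whole support $[-A,A]$ when $|\rho|\ge1/2$. When $|\rho|<1/2$, it is a Cantor set of dimension $(\log2)/\lambda$.

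**Corollary 2.** *Let $f(x)=(1+x)/2$ on $[-1,1]$ and $0<\rho\le1/2$. Suppose that $x_0=\sum_j\rho^jd_j$ with $d_j=\pm1$, and that the digit $+1$ has limiting frequency $\varpi\in(0,1)$. Then*
$$\log R_n(x_0)=-(s+o(1))\sqrt{\frac{\lambda\log n}{2-\varpi}}.$$

For $\rho=1/2$, the points with a given $\varpi$ are dense in the support $[-2,2]$. By Eggleston (1949), they form a set of Hausdorff dimension $-\varpi\log_2\varpi-(1-\varpi)\log_2(1-\varpi)$.

The rate has a simple interpretation. By (1), the innovation $\xi_{-j}$ can be set to the value $d_j$ at the price of $\kappa(d_j)$ derivatives. At resolution $|\rho|^k$, each of these derivatives costs a factor $|\rho|^{-(k-j)}$. The total cost $|\rho|^{-\Lambda(\mathbf d)}$ is affordable as long as it stays below $\sqrt n$. The next two propositions show that this cost is both sufficient and necessary.

**Proposition 2.** *Suppose that Assumption X holds, and let $\mathbf d\in D^k$ be admissible for $x_0$. There is a polynomial $G(u_0,\dots,u_k)$ of degree at most $Ck$ such that*
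$$\|G\|_1\le|\rho|^{-\Lambda(\mathbf d)}(Ck)^{Ck},\qquad|\theta_G(g)|\le C\|g\|,\qquad|\theta_G(m)-m(x_0)|\le C|\rho|^{sk}$$
*for all bounded $g$ and all $m$ satisfying Assumption M.*

**Proposition 3.** *Suppose that Assumption X holds and $U_i\sim N(0,\tau^2)$. Let $x_0\in K$, let $n$ be large, and let $1\le k\le q$. There are two response laws satisfying Assumptions M and Y, with regression functions $m$ and $0$, such that $m(x_0)\ge c|\rho|^{sk}q^{-5s}$. The Kullback–Leibler divergence between the resulting laws of the data is at most*
$$nC^k\big(|\rho|^{2\Lambda_k}+4^{-q}\big).$$

The responses in Proposition 3 take the values $\pm1$. Given $X$, they are independent when $|\rho|<1/2$ and finitely dependent otherwise.

**Proof of Theorem 1.** Write $k_n=k_n(x_0)$. For the upper bound, let $k=k_n-\lceil C_1\log\log n\rceil$ and apply Proposition 2 to a word attaining $\Lambda_k$. By (3),
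$$|\rho|^{-\Lambda_k}\le n^{1/2}|\rho|^{k(k_n-k)}.$$
Hence Proposition 1 applies, and its first term is at most $\exp\{(C-\lambda C_1)k\log\log n\}$. For large $C_1$ this is below $|\rho|^{sk}$, and so is $n^{-\gamma/2}$. The risk is therefore at most $C|\rho|^{sk}$, which gives the upper bound.

For the lower bound, take $k=k_n+C_2$ in Proposition 3. We have $n|\rho|^{2\Lambda_{k_n+1}}<1$. By (3), the divergence is at most
$$C^k\{|\rho|^{2(C_2-1)k_n}+n4^{-q}\}.$$
This tends to zero for a large integer $C_2$, since $k=O(\sqrt{\log n})$ and $\log4>1$. Le Cam's two-point inequality (Tsybakov, 2009, chapter 2) gives $R_n(x_0)\ge c|\rho|^{sk}q^{-5s}$. ∎

**Proof of Corollaries 1 and 2.** In Corollary 1, $\kappa\equiv1$. Thus $\Lambda_k=k(k+1)/2$ and $k_n=\sqrt{(\log n)/\lambda}+O(1)$.

In Corollary 2, $\kappa(1)=1$ and $\kappa(-1)=2$. Suppose that an admissible word $\mathbf d'$ of length $k$ first differs from the digits of $x_0$ at position $j$. Let $j'$ be the first index after $j$ with $d_{j'}=d_j$. Since $\rho^j\ge\sum_{l>j}\rho^l$,
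$$|x_0-z_{\mathbf d'}|\ge\sum_{l>j}\rho^l(1+d_jd_l)\ge2\rho^{j'}.$$
Admissibility then forces $j'\ge k-C$. The frequency assumption gives $j'-j=o(j)$, so $k-j=o(k)$. Therefore
$$\Lambda_k=\sum_{j<k}(k-j)\kappa(d_j)+o(k^2)=(2-\varpi+o(1))k^2/2,$$
and Theorem 1 gives the claim. ∎

## 4. Points outside the self-similar set

Outside $K$, serial dependence does not improve the rate.

**Theorem 2.** *Suppose that Assumption X holds and $f_X(x_0)>0$. If $x_0\notin K$, then*
$$R_n(x_0)\asymp(\log\log n/\log n)^s.$$
*The risk $R_n^{\rm iid}(x_0)$ has this order whether or not $x_0\in K$. Both upper bounds are attained by an estimator of the form (2) under every law of $U_i$.*

The lower bounds in Theorems 1 and 2 use binary responses. The next theorem shows that the role of $K$ does not depend on this choice.

**Theorem 3.** *Suppose that Assumption X holds, $U_i\sim N(0,\tau^2)$, $f_X(x_0)>0$ and $x_0\notin K$. Let $Y_i=m(X_i)+\eta_i$, where $\{\eta_i\}$ is independent of $\{(X_i,U_i)\}$ and has any fixed law, with $\eta_i\equiv0$ allowed. Then, for large $n$, the minimax risk at $x_0$ over Assumption M is at least $c(\log n)^{-3s}$.*

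Consider this additive model with errors that satisfy Assumption Y. By Theorems 1 and 3, a point with $f_X(x_0)>0$ has risk smaller than every power of $1/\log n$ if and only if it lies in $K$. We have not shown that the rates of Theorems 1 and 2 remain optimal in the additive submodel. We also leave open the cases of an unknown covariate law and of general linear filters.

**Proposition 4.** *Suppose that Assumption X holds and $f_X(x_0)>0$. For every large odd $N$ there is a polynomial $G(u_0)$ of degree at most $CN$ such that*
$$\|G\|_1\le C^N,\qquad|\theta_G(g)|\le C\|g\|,\qquad|\theta_G(m)-m(x_0)|\le CN^{-s}$$
*for all bounded $g$ and all $m$ satisfying Assumption M.*

Fix $\nu\ge2$ larger than the orders of the entire functions in Assumption X.

**Proposition 5.** *Suppose that Assumption X holds, $U_i\sim N(0,\tau^2)$, and $x_0\in(-A,A)\setminus K$. There is an interval $I=[x_0-H,x_0+H]$ with the following property.*

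*Let $Q(x,\cdot)$ and $Q'(x,\cdot)$ be Markov kernels that both equal one fixed law for $x\notin I$, and that satisfy*
$$\int_Ix^j\{Q(x,\cdot)-Q'(x,\cdot)\}\,dx=0,\qquad0\le j<N.\tag{4}$$
*Given $X$, let the $Y_i$ be independent, with laws $Q(X_i,\cdot)$ in one model and $Q'(X_i,\cdot)$ in the other. For large $N$, the total variation distance between the two laws of the data is at most $n^3C^NN^{-N/\nu}$.*

**Proof of Theorem 2.** For the upper bounds, combine Propositions 1 and 4 with $k=0$ and an odd $N\sim c\log n/\log\log n$. For small $c$ the stochastic error is $O(n^{-1/4}+n^{-\gamma/2})$, and the bias $CN^{-s}$ dominates.

For the lower bounds, take an even $N\sim4\nu\log n/\log\log n$. The bound in Proposition 5 then tends to zero. With $\psi_N$ from Lemma 4(ii), put
$$m(x)=cN^{-s}\psi_N((x-x_0)/H).$$
For small $c$, this function satisfies Assumption M and $\|m\|\le1$. Let $Q(x,\cdot)$ and $Q'(x,\cdot)$ be the laws on $\{-1,1\}$ with means $m(x)$ and $0$. Then (4) holds, and the two-point inequality gives $R_n(x_0)\ge cN^{-s}$.

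For i.i.d. covariates, choose $H$ so that $f_X>0$ on $I$, and divide the above $m$ by the smooth function $f_X$. Let $\varphi$ be the density of $U_i$. The total variation distance for one observation is
$$\frac12\int\Big|\int m(x)f_X(x)\varphi(w-x)\,dx\Big|\,dw.$$
The function $mf_X$ is orthogonal to polynomials of degree below $N$, and $\int|\varphi^{(N)}|\le\tau^{-N}\sqrt{N!}$. By Taylor's formula, the distance is at most $C^N/\sqrt{N!}=o(1/n)$. The two-point inequality applies again. ∎

**Proof of Theorem 3.** Adding $\eta_i$ is a randomization of the data, so we may take $\eta_i\equiv0$. Keep $N$ from the preceding lower bound, and take $(e_l)$ from Lemma 4(iii). Let $b$ be a smooth function supported in $(-1/2,1/2)$ with $b(0)=1$. With $h=H/(N^3+1)$, put
$$m(x)=ch^s\sum_le_l\,b\Big(\frac{x-x_0}h-l\Big).$$
For small $c$, both $m$ and $-m$ satisfy Assumption M, and they vanish outside $I$. For any bounded function $F$,
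$$F(m(x))-F(-m(x))=\sum_le_l\,b_F\Big(\frac{x-x_0}h-l\Big),\qquad b_F=F(ch^sb)-F(-ch^sb).$$
The $j$-th moment of the $l$-th translate of $b_F$ is a polynomial in $l$ of degree at most $j$. Hence the point masses at $m(x)$ and $-m(x)$ satisfy (4). By Proposition 5, the risk is at least $ch^s\ge c(\log n)^{-3s}$. ∎

## 5. Proofs of propositions

**Proof of Proposition 1.** Since $|w_l|\le1$,
$$S:=\sum_t|c_t|\le\|G\|_1(2q^4)^M,\qquad|t_j|\le Mq\epsilon\le1/q.$$
Let $\phi_U$ be the characteristic function of $U_i$. For large $n$, we have $|\phi_U(t_j)-1|\le1/2$ and $|\phi_X(t_j)|\ge1/2$ at all frequencies in (2).

The $w_l$ are the central difference weights. That is,
$$\epsilon^{-1}\sum_lw_l\{P(l\epsilon)-P(-l\epsilon)\}=P'(0)$$
for all polynomials $P$ of degree at most $2q$. Applying this to the Taylor polynomial of $t\mapsto\sin(tu)$ gives
$$|T(u)-u|\le2q^4(A/q^2)^{2q+1},\qquad|u|\le A.$$
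This is smaller than every power of $1/n$, whereas $\|G\|_1M(A+1)^M\le n^C$. So $\tilde G=G(T(\cdot),\dots,T(\cdot))$ differs from $G$ by at most $1/n$ on $[-A,A]^{k+1}$.

Put
$$V_i=\mathrm{Re}\sum_tc_t\prod_{j=0}^k\frac{e^{\mathrm it_jW_{i-j}}}{\phi_U(t_j)}.$$
Then $|V_i|\le2^{k+1}S$ and $\mathrm E(V_i\mid X)=\tilde G(X_i,\dots,X_{i-k})$.

Because $f$ has bounded variation, the laws of $X_j$ given two values of $X_0$ in $[-A,A]$ are within $C|\rho|^j$ in total variation. By the Markov property, for any $g$ with $\|g\|\le L$,
$$\sum_j|\mathrm{Cov}\{g(X_0)V_0,\,g(X_j)V_j\}|\le C(k+1)4^kS^2.\tag{5}$$
Thus the average of $m(X_i)V_i$ has mean $\theta_G(m)+O(1/n)$ and variance at most $C(k+1)4^kS^2/n$.

For $i\ne j$, Assumption Y gives
$$\mathrm E(\varepsilon_iV_i\varepsilon_jV_j)=r_\eta(|i-j|)\big[\{\mathrm E\,\sigma(X_0)V_0\}^2+\mathrm{Cov}\{\sigma(X_i)V_i,\sigma(X_j)V_j\}\big].$$
Here $|\mathrm E\,\sigma(X_0)V_0|\le|\theta_G(\sigma)|+L/n\le C$. By (5), the average of $\varepsilon_iV_i$ has second moment at most $C\{(k+1)4^kS^2/n+n^{-\gamma}\}$.

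It remains to replace $\phi_U$ by $\hat\phi$. The same mixing bound gives $\mathrm E|\hat\phi(t_j)-\phi_U(t_j)|^2\le C/n$, and both quantities have modulus at least $1/2$. By the Cauchy–Schwarz inequality, the replacement costs at most $C(k+1)2^kSn^{-1/2}$ in mean absolute error. Adding the bounds proves the proposition. For i.i.d. covariates and $k=0$, the covariance bounds are immediate. ∎

**Proof of Proposition 2.** We first normalize (1). Replace $g$ by $vg$, where the polynomial $v$ equals $1$ at $d$ and vanishes to order $2\kappa(d)$ at the other points of $D$. The resulting polynomials $a_{d,l}$ vanish to order at least $\kappa(d)$ at those points. So we may assume that the $\kappa(d)$-th distributional derivative of $a_{d,l}f$ is a finite measure.

Let $g$ be smooth and bounded. For $\mathbf l=(l_0,\dots,l_{k-1})$ with $0\le l_j\le\kappa(d_j)$, put $|\mathbf l|=\sum_jl_j$ and
$$F_{\mathbf l}(y)=\mathrm E\Big\{g\Big(\sum_{j<k}\rho^j\xi_{-j}+\rho^ky\Big)\prod_{j<k}a_{d_j,l_j}(\xi_{-j})\Big\},\qquad b_{\mathbf l}=\prod_{j<k}\rho^{-(k-j)l_j}.$$
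Applying (1) to each of the $k$ innovations gives the exact identity
$$g(z_{\mathbf d}+\rho^ky)=\sum_{\mathbf l}b_{\mathbf l}F_{\mathbf l}^{(|\mathbf l|)}(y),\qquad\text{where }\sum_{\mathbf l}|b_{\mathbf l}|\le C^k|\rho|^{-\Lambda(\mathbf d)}.\tag{6}$$

Let $r=\sum_j\kappa(d_j)$, so that $k\le r\le Ck$. A derivative in $y$ acts on the factor $g$ as $\rho^{k-j}$ times a derivative in $\xi_{-j}$. Integrating by parts $\kappa(d_j)$ times in each $\xi_{-j}$, we get
$$\|F_{\mathbf l}^{(r)}\|\le C^k|\rho|^{\Lambda(\mathbf d)}\|g\|.\tag{7}$$

Fix an interval $J$ on which $f_X$ is bounded away from zero. Write $x_0=z_{\mathbf d}+\rho^ky_0$, so that $|y_0|\le A+1$. Take the cutoff $\chi_r$ of Lemma 4(i), rescaled to $J$. Multiply it by a polynomial of degree at most $p$ so that the product $\Phi$ satisfies $\int\Phi P=P(y_0)$ for all polynomials $P$ of degree at most $p$. The Gram matrix involved is positive definite uniformly in $r$, so $\|\Phi^{(l)}\|\le C(Cr)^l$ for $0\le l\le r$. Taylor's formula at $x_0$ gives
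$$\Big|\int m(z_{\mathbf d}+\rho^ky)\Phi(y)\,dy-m(x_0)\Big|\le C|\rho|^{sk}.\tag{8}$$

For $N\ge2r$, let $Q_l$ be the orthogonal projection in $L^2(f_X)$ of $(-1)^l\Phi^{(l)}/f_X$ onto polynomials of degree at most $N$. Define
$$G(u_0,\dots,u_k)=\sum_{\mathbf l}b_{\mathbf l}\,Q_{|\mathbf l|}(u_k)\prod_{j<k}a_{d_j,l_j}(u_j-\rho u_{j+1}).$$
Since $X_{-k}$ is independent of $\xi_0,\dots,\xi_{-k+1}$, we have $\theta_G(g)=\sum_{\mathbf l}b_{\mathbf l}\int F_{\mathbf l}Q_{|\mathbf l|}f_X$. By (6),
$$\theta_G(g)-\int g(z_{\mathbf d}+\rho^ky)\Phi(y)\,dy=\sum_{\mathbf l}b_{\mathbf l}\int F_{\mathbf l}\,\big\{Q_{|\mathbf l|}f_X-(-1)^{|\mathbf l|}\Phi^{(|\mathbf l|)}\big\}.$$

In each integral we may subtract from $F_{\mathbf l}$ any polynomial of degree at most $N$. By Jackson's theorem (Cheney, 1966, chapter 4), some such polynomial is within $(\pi A/N)^r\|F_{\mathbf l}^{(r)}\|$ of $F_{\mathbf l}$ on $[-A,A]$. The function in braces has $L^1$ norm at most $\|\Phi^{(|\mathbf l|)}/f_X\|_{L^2(f_X)}\le(Cr)^r$. The powers of $|\rho|$ in (6) and (7) cancel, and we obtain
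$$\Big|\theta_G(g)-\int g(z_{\mathbf d}+\rho^ky)\Phi(y)\,dy\Big|\le(C_1r/N)^r\|g\|.\tag{9}$$
Both functionals are integrals against finite signed measures, so (9) extends to all bounded Borel $g$.

Choose $N=\lceil\max(2,C_1|\rho|^{-s})\,r\rceil$. The right side of (9) is then at most $|\rho|^{sk}\|g\|$. With (8), this gives both assertions about $\theta_G$.

The degree of $G$ is at most $Ck$. Expansion in the Legendre polynomials of $J$ gives $\|Q_l\|_1\le C^N\|Q_l\|_{L^2(J)}\le C^N(Cr)^r$. Together with (6), this bounds $\|G\|_1$. ∎

**Proof of Proposition 3.** Put $H=|\rho|^k$, $I=[x_0-H,x_0+H]$ and $\Omega=q^5$. With $y=(x-x_0)/H$, define
$$m(x)=a\chi_{q^2}(y)\cos(\Omega y),\qquad a=c(H/\Omega)^s.$$
Then
$$\|m^{(l)}\|\le a\{(\Omega+Cq^2)/H\}^l,\qquad l\le q^2,\tag{10}$$
so Assumption M holds for small $c$.

*The responses.* Let $k_0\ge0$ be the least integer with $\vartheta:=\sum_{j>k_0}|\rho|^j<1$. Let the $J_i$ be i.i.d. Bernoulli$(1/2)$, independent of everything else, and put
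$$B_i=J_i\prod_{j=1}^{k_0}(1-J_{i-j}),\qquad\pi_0=\mathrm EB_i=2^{-k_0-1}.$$
If $B_i=1$, then $B_{i+1}=\dots=B_{i+k_0}=0$. Take $c$ so small that $a\le\pi_0/2$. Given $(X,B)$, let the $Y_i\in\{-1,1\}$ be independent with means $B_im(X_i)/\pi_0$.

Then $\mathrm E(Y_i\mid X)=m(X_i)$. The conditional covariance of $Y_i$ and $Y_j$ is $-m(X_i)m(X_j)$ for $1\le|i-j|\le k_0$, and zero at larger lags. So Assumption Y holds with $\sigma=\sqrt{k_0}\,m$. Under the second law, the $Y_i$ are independent fair signs.

*The chain rule.* By Lemma 1, it suffices to bound the divergence between the laws of $(Z,B,Y)$. Reveal the responses in reverse time order. The divergence is at most $\sum_i\mathrm E\mu_i^2$, where
$$\mu_i=\mathrm E(Y_i\mid Z,B,Y_{i+1},\dots,Y_n)$$
is computed under the first law. It vanishes if $B_i=0$, so suppose that $B_i=1$.

Hold $B$ and $Y$ fixed, and define
$$h_j(x)=1+\pi_0^{-1}B_{i+j}Y_{i+j}\,m\Big(\rho^jx+\sum_{l<j}\rho^l\xi_{i+j-l}\Big),\qquad\beta(x)=\mathrm E\Big\{\prod_{j=1}^{n-i}h_j(x)\Bigm|Z\Big\}.$$
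The expectation is over the innovations only. Given $Z$, the innovations after time $i$ are independent of $X_i$. Bayes' formula therefore gives
$$\mu_i=\frac{\mathrm E\{m(X_i)\beta(X_i)\mid Z\}}{\pi_0\,\mathrm E\{\beta(X_i)\mid Z\}}.\tag{11}$$

*Regularity of $\beta$.* Let $\bar\beta$ be the supremum of $\beta$ on $[-A-1,A+1]$, an interval that contains $I$. We have $h_j\ge1/2$. On this interval, Assumption M gives $|\log h_j(x)-\log h_j(x')|\le C|\rho|^{j\min(s,1)}$. These bounds are summable, so the denominator in (11) is at least $c\bar\beta$.

Moreover, $h_j\equiv1$ for $j\le k_0$. By (10),
$$|h_j^{(l)}|\le h_j\{|\rho|^j(\Omega+Cq^2)/H\}^l.$$
Leibniz' rule now shows that, on $I$,
$$|\beta^{(l)}|\le\bar\beta\{\vartheta(\Omega+Cq^2)/H\}^l,\qquad l\le q^2.$$

*Near orthogonality of $m\beta$.* Let $P_l$ be a Legendre polynomial with $l<kq\le q^2$. Markov's inequality gives $|P_l^{(j)}|\le q^{4j}$ on $[-1,1]$. Integrating by parts $q^2$ times, we find for large $n$ that
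$$\Big|\int P_l(y)\chi_{q^2}(y)\beta(x_0+Hy)\cos(\Omega y)\,dy\Big|\le2\bar\beta\Big\{\frac{q^4+Cq^2+\vartheta(\Omega+Cq^2)}\Omega\Big\}^{q^2}\le2\bar\beta\Big(\frac{1+\vartheta}2\Big)^{q^2}.$$
So the $L^2(I)$ projection of $m\beta$ onto polynomials of degree below $kq$ is bounded on $I$ by $\bar\beta/n$.

Subtract this projection from $m\beta$ on $I$. What remains satisfies the conditions of Lemma 2 and is bounded by $C\bar\beta$. From (11) we obtain
$$|\mu_i|\le C^k\big(|\rho|^{\Lambda_k}+2^{-q}\big)\prod_{j<k}\Gamma_{i-j}(5)+C/n.$$
The right side depends on $Z$ alone. The $\Gamma_j(5)$ are i.i.d. with finite second moment, and $n^{-2}\le C4^{-q}$. Squaring, taking expectations and summing over $i$ proves the claim. ∎

**Proof of Proposition 4.** Let $\mathsf T_N$ be the Chebyshev polynomial of odd degree $N$. Then
$$w(u)=\{\mathsf T_N(u/N)/u\}^{2p+4}$$
is a polynomial. It is bounded by $\min(1,|u|^{-2p-4})$ for $|u|\le N$, and it converges to $(\sin u/u)^{2p+4}$ as $N\to\infty$.

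Put $V=N(X_0-x_0)/(2A)$, so that $|V|\le N$. By dominated convergence, the matrix with entries $N\,\mathrm E\{w(V)V^{j+l}\}$, $0\le j,l\le p$, has a positive definite limit. Hence there is a polynomial $P$ of degree at most $p$, with bounded coefficients, such that $G(X_0)=NP(V)w(V)$ satisfies
$$\mathrm E\,G(X_0)=1,\qquad\mathrm E\{G(X_0)V^j\}=0\quad(1\le j\le p),\qquad\mathrm E\{|G(X_0)|(1+|V|^s)\}\le C.$$
The bounds on $\theta_G$ follow, the second by Taylor's formula. Finally, $G$ has degree at most $CN$ and is bounded by $CN$ on $[-A,A]$. Thus $\|G\|_1\le C^N$. ∎

**Proof of Proposition 5.** Let $\Delta=\mathrm{dist}(x_0,K)$. Fix $k$ with $4A|\rho|^k<\Delta$. Choose $H\le\min(1,\Delta/2)$ such that $I\subset[-A,A]$ and $|\rho|(\Delta+H)<\Delta-H$.

For $\mathbf d\in D^j$ we have $z_{\mathbf d}+\rho^jK\subset K$, and so
$$\mathrm{dist}(z_{\mathbf d}+\rho^jx,K)\le|\rho|^j\,\mathrm{dist}(x,K).$$
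Every point of $I$ is at distance at least $\Delta-H$ from $K$. Therefore no $z_{\mathbf d}$ with $\mathbf d\in D^j$ lies in $I-\rho^jI$, and no $z_{\mathbf d}$ with $\mathbf d\in D^k$ lies in $I-\rho^k[-A,A]$.

*Transitions within $I$ are analytic.* Given the process $Z$ of Lemma 1, $X$ is a Markov chain. Its transition density from $X_{i-j}=x$ to $X_i=x'$ is $p_{i,j}(x'-\rho^jx)$, where $p_{i,j}$ is defined in Lemma 3. The marginal density of $X_i$ corresponds to $j=\infty$, with $\rho^\infty=0$.

For $1\le j\le\infty$, the function $p_{i,j}$ agrees on $I-\rho^jI$ with an entire function. That function is bounded on $|z|\le v$ by
$$\Gamma_i^*(v)=\prod_{l<k}\Gamma_{i-l}(Cv),\qquad v\ge1.$$
For $j\le k$ this is Lemma 3. For $j>k$ and $x,x'\in I$, the value $p_{i,j}(x'-\rho^jx)$ is an average of values of $p_{i,k}$ on $I-\rho^k[-A,A]$, to which Lemma 3 applies.

*Changing one response at a time.* By Lemma 1, it suffices to compare the laws of $(Z,Y)$. Let $\Psi(Z,y_1,\dots,y_n)$ be a test function with $|\Psi|\le1$. The difference of its two expectations is a sum of $n$ terms. The $i$-th is $\mathrm E\,\Xi(X_1,\dots,X_n)$, where
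$$\Xi(x_1,\dots,x_n)=\int\Psi(Z,y)\prod_{j<i}Q(x_j,dy_j)\,(Q-Q')(x_i,dy_i)\prod_{j>i}Q'(x_j,dy_j).$$
As a function of $x_i$, $\Xi$ vanishes outside $I$ and is orthogonal to polynomials of degree below $N$. As a function of any other coordinate, it is constant outside $I$.

Let $O_j$ be the operator that sets $x_j$ to a fixed point outside $I$. Apply to $\Xi$ the identity
$$1=\sum_{u=1}^{i-1}O_{i-1}\cdots O_{i-u+1}(1-O_{i-u})+O_{i-1}\cdots O_1,$$
together with its analogue for the coordinates after $i$. This splits $\Xi$ into at most $n^2$ pieces. Each piece is bounded by $8$ and has the same two properties in $x_i$.

A typical piece is indexed by two lags $u$ and $u'$. It vanishes unless $x_{i-u}\in I$ and $x_{i+u'}\in I$. Among the coordinates strictly between $i-u$ and $i+u'$, it depends only on $x_i$. In its expectation given $Z$, the variable $x=x_i$ is therefore integrated against
$$p_{i,u}(x-\rho^ux_{i-u})\;p_{i+u',u'}(x_{i+u'}-\rho^{u'}x).\tag{12}$$
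The variable $x_{i+u'}$ is integrated over $I$ against Lebesgue measure, and the remaining variables against probability laws that do not involve $x$. For a piece that does not depend on the past, take $u=\infty$. For a piece that does not depend on the future, omit the second factor.

On $I$, the function (12) is the restriction of an entire function of $x$. By orthogonality, we may subtract its Taylor polynomial of degree $N-1$ at $x_0$. For $v\ge2$, Cauchy's estimate bounds the remainder on $I$ by
$$2v^{-N}\Gamma_i^*(Cv)\Gamma_{i+u'}^*(Cv).$$
By Lemma 1 and the Cauchy–Schwarz inequality, this has expectation at most $v^{-N}\exp(Cv^\nu)$. Take $v=N^{1/\nu}$ and sum over the at most $n^3$ pieces. ∎

## 6. Technical lemmas

Lemmas 1–3 assume Assumption X and $U_i\sim N(0,\tau^2)$. Put $\tau_0=\tau(1-|\rho|)$ and $Z_j=\xi_j+\tau_0\zeta_j$, where the $\zeta_j$ are i.i.d. standard normal and independent of all other variables. Write $Z=\{Z_j\}$.

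**Lemma 1.** *The data $(W,Y)$ can be generated from $(Z,Y)$ by a randomization that does not depend on the response law. Given $Z$, the $\xi_j$ are independent, with densities $f_j$ that are piecewise entire with break points $D$ and the same orders $\kappa(d)$ as $f$. For $v\ge1$, every entire piece of $f_j$ is bounded on $|z|\le v$ by*
$$\Gamma_j(v)=\exp(Cv^\nu+Cv|Z_j|),\qquad\text{and}\qquad\mathrm E\,\Gamma_j(v)^2\le\exp(C'v^\nu).$$

PROOF. The Gaussian process $\tilde U_i=\tau_0\sum_j\rho^j\zeta_{i-j}$ has spectral density at most $\tau^2/(2\pi)$. So there is an independent stationary Gaussian process $U'$ such that the $\tilde U_i+U_i'$ are i.i.d. $N(0,\tau^2)$. We may then take $W_i=\sum_j\rho^jZ_{i-j}+U_i'$.

The density $f_j(x)$ equals $f(x)\exp\{(Z_jx-x^2/2)/\tau_0^2\}$ divided by a normalizing constant, which is at least $\exp(-C-C|Z_j|)$. This gives the statements about $f_j$. The moment bound holds because $Z_j$ is sub-Gaussian and $\nu\ge2$. ∎

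**Lemma 2.** *Let $x_0\in K$, $H=|\rho|^k$ and $I=[x_0-H,x_0+H]$. Suppose that $g$ is bounded, vanishes outside $I$, and is orthogonal to all polynomials of degree below $kq$. Then*
$$|\mathrm E\{g(X_i)\mid Z\}|\le C^k\|g\|\big(|\rho|^{\Lambda_k}+2^{-q}\big)\prod_{j<k}\Gamma_{i-j}(5).$$

PROOF. Take $i=0$ and condition also on $X_{-k}=y\in[-A,A]$. Let $g_l$ be the $l$-fold primitive of $g$ that vanishes to the left of $I$. For $l\le kq$, orthogonality shows that $g_l$ vanishes outside $I$. Hence
$$\|g_l\|\le\|g\|(2H)^l/l!.\tag{13}$$

Write $[F]_d$ for the jump of $F$ at $d$. Integrating by parts $q$ times, with derivatives of $f_{-j}$ taken piecewise, gives
$$\begin{aligned}\int g(\rho^jx+z)f_{-j}(x)\,dx={}&\sum_{d\in D}\sum_{l=\kappa(d)}^q(-\rho^j)^{-l}\,[f_{-j}^{(l-1)}]_d\;g_l(\rho^jd+z)\\&+(-\rho^j)^{-q}\int g_q(\rho^jx+z)f_{-j}^{(q)}(x)\,dx.\end{aligned}$$
Apply this formula successively for $j=0,\dots,k-1$, each time to the primitive of $g$ produced so far. In every resulting term, each $j$ contributes either a jump $(d_j,l_j)$ or an integral, for which we put $l_j=q$. The primitive that appears has order $\sum_jl_j\le kq$.

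Cauchy's estimate gives $|f_{-j}^{(l)}|\le l!\,4^{-l}\Gamma_{-j}(5)$ on $[-1,1]\setminus D$. We combine this with (13) and the inequality $(\sum_jl_j)!\ge\prod_jl_j!$. Each term is then bounded by $\|g\|$ times a product over $j$, whose $j$-th factor is
$$8\cdot2^{-l_j}|\rho|^{(k-j)l_j}\,\Gamma_{-j}(5)\quad\text{for a jump},\qquad2\cdot2^{-q}\,\Gamma_{-j}(5)\quad\text{for an integral}.$$
The terms containing at least one integral therefore contribute at most $C^k\|g\|2^{-q}\prod_j\Gamma_{-j}(5)$.

A term containing only jumps is a multiple of $g_{\sum l_j}(z_{\mathbf d}+\rho^ky)$. It vanishes unless $z_{\mathbf d}+\rho^ky\in I$, and in that case $\mathbf d$ is admissible. Since $l_j\ge\kappa(d_j)$, these terms contribute at most $C^k\|g\||\rho|^{\Lambda_k}\prod_j\Gamma_{-j}(5)$. ∎

**Lemma 3.** *Let $p_{i,j}$ be the density of $\sum_{l<j}\rho^l\xi_{i-l}$ given $Z$. Fix $k$ and let $1\le j\le k$. On any interval that contains no $z_{\mathbf d}$ with $\mathbf d\in D^j$, the function $p_{i,j}$ agrees with an entire function. For $v\ge1$, this function is bounded on $|z|\le v$ by $\prod_{l<k}\Gamma_{i-l}(Cv)$, where $C$ may depend on $k$.*

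PROOF. The density of $\rho^l\xi_{i-l}$ given $Z$ can be written as
$$\sum_{d\in D}F_{l,d}(x-\rho^ld)\,1\{x>\rho^ld\}.$$
Each $F_{l,d}$ is a rescaled difference of two adjacent entire pieces of $f_{i-l}$. For entire $F$ and $\tilde F$, the convolution of $F(x)1\{x>0\}$ and $\tilde F(x)1\{x>0\}$ is
$$1\{x>0\}\;x\int_0^1F(tx)\tilde F((1-t)x)\,dt.$$
The expression after the indicator is entire. On $|z|\le v$, it is bounded by $v$ times the product of the bounds for $F$ and $\tilde F$.

Thus $p_{i,j}(x)=\sum_{\mathbf d\in D^j}F_{\mathbf d}(x-z_{\mathbf d})1\{x>z_{\mathbf d}\}$ with entire functions $F_{\mathbf d}$. The indicators are constant on the given interval, and Lemma 1 gives the bound. ∎

The last lemma collects three classical constructions.

**Lemma 4.**

*(i) For each $r\ge1$ there is a smooth function $\chi_r$ supported in $[-1,1]$ such that $0\le\chi_r\le1$, $\chi_r=1$ on $[-1/2,1/2]$, and $\|\chi_r^{(l)}\|\le(Cr)^l$ for $l\le r$.*

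*(ii) For each even $N\ge2$ there is a function $\psi_N\in C^{p+1}(\mathbb R)$, supported in $[-1,1]$ and orthogonal to polynomials of degree below $N$, such that $\psi_N(0)=1$ and $\|\psi_N^{(j)}\|\le CN^j$ for $j\le p+1$.*

*(iii) For each large $N$ there are $e_l\in\{-1,0,1\}$, $|l|\le N^3$, such that $e_0=1$ and $\sum_le_ll^j=0$ for $0\le j<N$.*

PROOF. (i) This is the Ehrenpreis cutoff. Convolve the indicator of $[-3/4,3/4]$ with $r$ copies of a fixed smooth probability density, rescaled to $[-1/(4r),1/(4r)]$. Place each derivative on a different copy.

(ii) Let $\alpha=p+2$, and let $P_N^{(\alpha,\alpha)}$ be the Jacobi polynomial. The function $(1-x^2)^\alpha P_N^{(\alpha,\alpha)}(x)$ on $[-1,1]$, extended by zero, is $C^{p+1}$ and has the required orthogonality. By Rodrigues' formula, its absolute value at zero is $2^{-N}\binom{N+\alpha}{N/2}\asymp N^{-1/2}$. Its $j$-th derivative on $[-1,1]$ is
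$$(-2)^j\frac{(N+j)!}{N!}(1-x^2)^{\alpha-j}P_{N+j}^{(\alpha-j,\alpha-j)}(x).$$
For fixed $\alpha'\ge1/2$, Theorem 7.32.2 of Szegő (1975) gives $(1-x^2)^{\alpha'}|P_N^{(\alpha',\alpha')}(x)|\le CN^{-1/2}$ on $[-1,1]$. Dividing the function by its value at zero yields $\psi_N$.

(iii) This is the pigeonhole argument for the Prouhet–Tarry–Escott problem. The power sums of orders $0,\dots,N-1$ of a subset of $\{1,\dots,N^3\}$ form a vector with at most $(N^{3N}+1)^N<2^{N^3}$ possible values. So two different subsets have the same power sums. Take the difference of their indicators, translate it, and change its sign if necessary so that $e_0=1$. ∎
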